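# Independent Training vs. $\mathcal H$-Consistency: One-vs-All Can Compete with Every Learnable Class

Claude

*Autonomous unpublished manuscript*

## Abstract

One-vs-all methods are popular because their binary problems are convex and can be solved separately. Zhang and Agarwal (2020) made one-vs-all surrogates $\mathcal H$-consistent for linear models by redesigning the scoring function class. Their construction gives up both convexity and separate training, and it requires realizable data. We show that none of these three concessions is necessary, and that $\mathcal H$ need not be linear. For every learnable class $\mathcal H$ of $n$-class models, we construct convex scoring function classes over which independently trained one-vs-all logistic or least squares regressions compete with the best model in $\mathcal H$, under every distribution. The learners never see one another's labels or outputs. They agree only on a randomly chosen depth, and each adds a random offset to its score. With least squares, expected excess error $\epsilon$ is reached from $V(n/\epsilon)^{O(1/\epsilon)}$ examples, where $V$ is the VC dimension of the decision regions of $\mathcal H$. The price of independence is therefore a factor that does not grow with the dimension. When $\mathcal H$ contains the Bayes classifier and the best label leads by a probability gap $\gamma$, we determine this price up to a constant in the exponent: for small $\gamma$ and $\epsilon\le\gamma^3$, the worst-case sample complexity of the best independent one-vs-all algorithm is $V(n/\epsilon)^{\Theta(1/\gamma)}$.

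## 1 Introduction and Background

Let $D$ be a distribution on $\mathcal X\times[n]$, with $n\ge3$ labels, instance marginal $\mu$, and class probabilities $p_y(x)=\mathbf P(Y=y\mid X=x)$. For a classifier $h$ and a class of classifiers $\mathcal H$, write

$$\mathrm{er}_D[h]=\mathbf P(h(X)\ne Y),\qquad \mathrm{er}_D[\mathcal H]=\inf_{h\in\mathcal H}\mathrm{er}_D[h].$$

An algorithm is *$\mathcal H$-consistent* if the amount by which its error exceeds $\mathrm{er}_D[\mathcal H]$ vanishes in probability as the sample size $m$ grows. It need not output a member of $\mathcal H$.

A one-vs-all algorithm gives learner $y$ the training instances and tells it which of them have label $y$. Each learner produces a score, and the highest score determines the prediction. Whether anything is lost by this division of labor has long been debated [17, 7]. We ask whether such an algorithm can compete with $\mathcal H$ from a number of examples proportional to the dimension of $\mathcal H$, as joint training can.

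Table 1: Guarantees for the one-vs-all logistic surrogate.

| Scoring function class | Convex? | Independent? | Guarantee relative to $\mathcal H$ |
|---|---|---|---|
| Universal [20] | ✓ | ✓ | No distribution-free sample bound |
| Linear [14] | ✓ | ✓ | Fails on realizable linear models |
| Shared piecewise linear [19] | ✕ | ✕ | Realizable linear models |
| **This paper** | ✓ | ✓ | **Every learnable $\mathcal H$ and every $D$, with sample size linear in the dimension** |

**One-vs-all surrogates and $\mathcal H$-consistency.** One-vs-all logistic regression over a universal function class is Bayes consistent [20], but convergence to the Bayes error can be arbitrarily slow. Over linear scores, it can fail even on data labeled by a linear model [14]; see also the comparison of reductions in [7]. Zhang and Agarwal [19] traced this failure to the fact that the decision regions of a linear model are polytopes. They repaired it with piecewise linear scores whose parameters are shared across classes. As their Remarks 2 and 3 point out, the resulting problem is neither separable across classes nor convex.

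**Beyond realizability.** On general distributions, convex surrogates over linear scores fail already with two classes [5]. The $\mathcal H$-consistency bounds of [3] contain minimizability gaps, which need not vanish. Exact guarantees are known for special constraints such as monotonicity [13]. A recent reduction for linear models uses $O(n^2)$ binary problems and loses a factor of order $n$ in the optimal error [8].

Another route is to estimate class probabilities whose residuals are uncorrelated both with $\mathcal H$ and with the decisions that the estimates themselves induce [10, 21, 9, 11]. These methods correct the probability vector jointly. The obstacle to independent training is that the final decision depends on all $n$ estimates, while each learner knows only its own. If every learner enlarges its scoring class to anticipate the others, the final decision becomes more complex and the obstacle reappears.

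**Our contributions.** Our main result, Theorem 3, breaks this circularity. We build a nested sequence of convex scoring classes, each of which anticipates the decisions that can be assembled from its predecessor. At a random depth in this sequence, independent surrogate risk minimization is $\mathcal H$-consistent, uniformly over all distributions. Summing the fits across depths improves the sample complexity to $V(n/\epsilon)^{O(1/\epsilon)}$.

We then ask whether an overhead of this kind is necessary. Under a probability gap $\gamma$, Theorems 5 and 6 give upper and lower bounds of the same form, $V(n/\epsilon)^{\Theta(1/\gamma)}$. The lower bound allows arbitrary binary learners. It also shows that no independent algorithm has sample complexity polynomial in $V$, $n$ and $1/\epsilon$ for all classes.

Several ingredients come from earlier work. Residuals that are uncorrelated with a family of tests are the subject of multiaccuracy [10], and our error decomposition follows [21, 9]. Choosing a level at which further refinement gains little is the idea behind the strong regularity lemma [2]. Its closest use in learning is by Błasiok et al. [6], who show that a single squared-loss minimizer over neural networks is multicalibrated for all but a few network sizes. Our faster rate adapts the analysis of optimistic online learning [16] with a perturbed leader [12, 1], with depth in the role of time.

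**Organization.** Section 2 fixes the model. Section 3 constructs the scoring classes and states the main theorem. Section 4 studies the price of independence, and Section 5 concludes. All proofs are in the appendix.

## 2 Formal Definitions: Independence, Dimension, Sample Complexity

For $g\in\mathbb R^n$, let $\mathrm{top}(g)$ be the smallest index at which $g$ is maximal. The letters $c$ and $C$ denote positive absolute constants. We make the usual measurability assumptions on function classes and empirical minimizers.

**Definition 1** (Independent one-vs-all algorithm). *Such an algorithm consists of $n$ learners and a random seed, drawn independently of the data. Given an i.i.d. sample $(x_i,y_i)_{i=1}^m$, learner $y$ receives only the seed and the pairs $(x_i,\mathbf 1(y_i=y))_{i=1}^m$. It returns a real-valued function on $\mathcal X$. The classifier $\hat h$ applies $\mathrm{top}$ to these $n$ functions.*

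**Definition 2** (Dimension). *The regions of $\mathcal H$ are the sets $h^{-1}(y)$ with $h\in\mathcal H$ and $y\in[n]$. We say that $\mathcal H$ has dimension at most $V\ge1$ if its regions have VC dimension at most $V$.*

A class is agnostically PAC learnable, by any method, exactly when this dimension is finite [4]. For the class $\mathcal H_{\rm lin}$ of linear models on $\mathbb R^d$, with ties broken by $\mathrm{top}$, each region is an intersection of $n-1$ halfspaces. Hence $V=O(nd\log n)$.

**Definition 3** (Learning to excess error $\epsilon$). *An algorithm learns $\mathcal H$ to excess error $\epsilon$ from $m$ examples if $\mathbf E\,\mathrm{er}_D[\hat h]\le\mathrm{er}_D[\mathcal H]+\epsilon$ for every $D$. The expectation is over the sample and the seed. We use the same terminology for restricted families of distributions.*

**Definition 4** (Gap). *A distribution has gap $\gamma$ with respect to $\mathcal H$ if some $h^*\in\mathcal H$ satisfies $p_{h^*(x)}(x)\ge p_y(x)+\gamma$ for almost every $x$ and all $y\ne h^*(x)$.*

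Gap 1 is the realizable setting of [14, 19].

## 3 Independent One-vs-All Training at a Random Depth is $\mathcal H$-Consistent

**Surrogates.** A one-vs-all surrogate has the form $\psi(y,u)=\sum_{y'}\ell(\mathbf 1(y=y'),u_{y'})$. We treat the following two, each with an inverse link $\sigma$ and a constant base score $f_0$.

| | $\ell(z,u)$ | $\sigma(u)$ | $f_0$ |
|---|---|---|---|
| Squared | $\frac12(u-z)^2$ | $u$ | $0$ |
| Logistic | $\ln(1+e^u)-zu$ | $1/(1+e^{-u})$ | $-\ln n$ |

Put $\kappa=\ell(1,f_0)+(n-1)\ell(0,f_0)$. Then $\kappa=\frac12$ for the squared loss, and $\kappa\le1+\ln(n+1)$ for the logistic loss. In both cases $\kappa\le n$.

**Random offsets.** Let $U$ be uniform on $[0,1]^n$. For $g,w\in\mathbb R^n$, define

$$s_y(g)=\mathbf P\big(\mathrm{top}(g+U)=y\big),\qquad s_y(g,w)=\mathbf P\big(\mathrm{top}(g+U)=\mathrm{top}(w+U)=y\big).$$

Note that $s_y(g)=s_y(g,e_y)$, where $e_y$ is the $y$th unit vector. Also, $s_y(g,w)$ is unchanged if each $w_{y'}$ is replaced by $w_{y'}-w_y$ clipped to $[-1,1]$. We may therefore always take $w\in[-1,1]^n$.

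**Lemma 1** (Random offsets smooth the decision). *For all $g,g'\in\mathbb R^n$,*

$$\mathbf P\big(\mathrm{top}(g+U)\ne\mathrm{top}(g'+U)\big)\le|g-g'|_1 .$$

*Moreover, $\Lambda(g)=\mathbf E\max_y(g_y+U_y)$ is convex, its gradient is $s(g)=(s_y(g))_y$, and this gradient is 2-Lipschitz in the Euclidean norm.*

**Scoring function classes.** Fix an integer $K\ge1$ and put $B=n^2K^2$. Starting from $\mathcal F_0=\{f_0\}$, define

$$\begin{aligned}
\mathcal G_k&=\{\text{sums of at most $K$ functions }\sigma\circ f\text{ with }f\in\mathcal F_k\},\\
\mathcal T_{k+1}&=\{\mathbf 1_R: R\text{ a region of }\mathcal H\}\ \cup\ \{x\mapsto s_y(g(x),w):y\in[n],\ g\in\mathcal G_k^n,\ w\in\mathbb R^n\},\\
\mathcal F_{k+1}&=f_0+B\cdot\mathrm{conv}\big(\mathcal T_{k+1}\cup-\mathcal T_{k+1}\big).
\end{aligned}$$

Repetitions are allowed in the sums. The classes $\mathcal F_k$ are convex and, by induction, nested. One can view $\mathcal F_k$ as a class of networks of depth $k$ with bounded weights, whose inputs are indicators of decision regions.

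To see why these classes help, let $L_y(f)=\mathbf E\,\ell(\mathbf 1(Y=y),f(X))$. Let $\bar f_y^k$ minimize $L_y$ over the closure of $\mathcal F_k$ in $L^2(\mu)$, and put $\pi_y^k=\sigma\circ\bar f_y^k$. Inner products and norms of functions are taken in $L^2(\mu)$, and are summed over coordinates for vector-valued functions.

**Lemma 2** (What the separate fits guarantee). *For every $D$,*

$$\sum_{k=0}^{K-1}\|\pi^{k+1}-\pi^k\|^2\le2\kappa. \tag{1}$$

*For all $k\ge1$, all $y$, and all $t$ in the $L^2(\mu)$-closure of $\mathcal T_k$,*

$$|\langle p_y-\pi_y^k,t\rangle|\le L_y(f_0)/B. \tag{2}$$

By (2), the fits at depth $k+1$ correctly evaluate decisions made at depth $k$. By (1), they usually differ little from the fits at depth $k$.

**The algorithm.** The seed consists of $U$ and an independent depth $k$, uniform on $\{0,\dots,K-1\}$. Let $\hat f_y^j$ minimize

$$\frac1m\sum_{i=1}^m\ell\big(\mathbf 1(y_i=y),f(x_i)\big)\quad\text{over }f\in\mathcal F_j,$$

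up to additive error $1/m$. Learner $y$ outputs $\hat g_y^k+U_y$, where $\hat g_y^k$ is given by one of two rules:

$$\text{single fit: }\ \hat g_y^k=K\,\sigma\circ\hat f_y^k;\qquad\quad \text{summed fits: }\ \hat g_y^k=\sigma\circ\hat f_y^k+\sum_{j=1}^k\sigma\circ\hat f_y^j. \tag{3}$$

The first rule is ordinary $(\psi,\mathcal F_k^n)$ surrogate risk minimization, followed by a perturbation of at most $1/K$ to each estimated probability.

**Theorem 3** ($\mathcal H$-consistency of independent one-vs-all training). *Let $\mathcal H$ have dimension at most $V$, and let $m\ge V(nK)^{CK}$. For either surrogate and every distribution $D$:*

*(a) the single-fit rule satisfies*

$$\mathbf E\big(\mathrm{er}_D[\hat h]-\mathrm{er}_D[\mathcal H]\big)_+\le2\sqrt{\frac\kappa K}+\frac4K;$$

*(b) the summed-fits rule satisfies*

$$\mathbf E\,\mathrm{er}_D[\hat h]-\mathrm{er}_D[\mathcal H]\le\frac{2\kappa+4}K.$$

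**Corollary 4** (Every learnable class is learnable by one-vs-all). *Let $\mathcal H$ have finite dimension, at most $V$. With $K$ growing slowly in $m$, the single-fit rule is $\mathcal H$-consistent uniformly over all distributions. The summed-fits rule learns $\mathcal H$ to excess error $\epsilon\in(0,1)$ from*

$$V(n/\epsilon)^{O(1/\epsilon)}$$

*examples with the squared loss, and from $V(n/\epsilon)^{O(\log n/\epsilon)}$ examples with the logistic loss. For $\mathcal H_{\rm lin}$, both bounds are linear in $d$.*

**Remark 1** (What is shared). Learner $y$ uses only $k$ and its own offset $U_y$. Once these are drawn, the classifier is deterministic. The proof also allows each learner to use a different sample from $D$.

**Remark 2** (Other decision problems). For the squared loss, the proof applies when $\mathbf 1(Y=y)$ is replaced by any reward in $[0,1]$ for action $y$. One then takes $\kappa=\sum_yL_y(0)\le n/2$. This covers cost-sensitive classification, and treatment choice from a separate regression in each arm of a randomized trial.

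**Remark 3** (Computation). The training problems are convex but may be infinite-dimensional. Our guarantees are statistical, and we make no claim of polynomial running time.

## 4 The Price of Independence

Joint empirical risk minimization needs only $\mathrm{poly}(V,n,1/\epsilon)$ examples [18]. To understand the larger factor in Corollary 4, we turn to distributions with a gap, for which we can determine the right exponent.

**Upper bound.** Suppose that a losing label has probability at least $k\gamma$ on some set. On the intersection of this set with the winner's region, the winner has probability at least $(k+1)\gamma$. The winner can thus outbid any rival by using a slightly more complex set. Letting each learner report its highest certified bid gives the following result.

**Theorem 5** (Upper bound under a gap). *Let $\mathcal H$ have dimension at most $V$, and let $\gamma,\epsilon\in(0,1]$. A deterministic independent one-vs-all algorithm learns $\mathcal H$ to excess error $\epsilon$, on all distributions with gap $\gamma$, from $V\big(n/(\gamma\epsilon)\big)^{C/\gamma}$ examples.*

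**Lower bound.** The same escalation can be forced on any algorithm. We link a simple learning problem to an unlearnable one through $\Theta(1/\gamma)$ comparisons between learners.

**Theorem 6** (Lower bound for arbitrary binary learners). *Let $\gamma\le1/100$, $\epsilon\le\gamma^2$ and $V\ge C\log(1/\gamma)$. There is a finite class $\mathcal H$ of dimension at most $V$ with the following property. Every independent one-vs-all algorithm that learns $\mathcal H$ to excess error $\epsilon$, on all distributions with gap $\gamma$, needs*

$$m\ge\frac V5\Big(\frac{n\gamma^2}\epsilon\Big)^{\lfloor1/(100\gamma)\rfloor}.$$

**Corollary 7** (The price under a gap). *Let $\gamma\le1/100$, $\epsilon\le\gamma^3$ and $V\ge C\log(1/\gamma)$. In the worst case over classes of dimension at most $V$, the sample complexity of the best independent one-vs-all algorithm on distributions with gap $\gamma$ lies between $V(n/\epsilon)^{c/\gamma}$ and $V(n/\epsilon)^{C/\gamma}$.*

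**Remark 4** (Without a gap). For $\epsilon\le10^{-4}$, taking $\gamma=\sqrt\epsilon$ in Theorem 6 gives a lower bound of $Vn^{\Omega(1/\sqrt\epsilon)}$. The factor $V$ in Corollary 4 is therefore necessary, and so is an exponent polynomial in $1/\epsilon$. We have not determined where between $1/\sqrt\epsilon$ and $1/\epsilon$ the best exponent lies.

## 5 Conclusion

Choosing the scoring function class carefully, as Zhang and Agarwal proposed, achieves much more than realizable consistency. It lets convex, independently trained one-vs-all learners compete with any learnable class on any distribution, with a sample size linear in the dimension. The unavoidable cost of independence lies in the dependence on the accuracy and on the number of classes.

# Appendix

## A Proof of Lemma 1

Change $g$ into $g'$ one coordinate at a time. When coordinate $y$ changes, condition on all offsets except $U_y$. The winner can change only if $U_y$ lies in an interval of length $|g_y-g_y'|$. A union bound proves the first claim.

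The function $\Lambda$ is an average of convex functions. Ties have probability zero, so $\nabla\Lambda=s$, which is Lipschitz by the first claim. The Hessian thus exists and is symmetric almost everywhere. It has three properties:

- Its diagonal entries lie in $[0,1]$, by monotonicity and the first claim.
- Its off-diagonal entries are nonpositive, since raising a rival's score cannot help $y$.
- Its rows sum to zero, since $s$ is invariant under a common shift of all scores.

Each absolute row sum is therefore at most 2, and so is the operator norm. Hence $s$ is 2-Lipschitz. ∎

## B Proof of Lemma 2

For both losses, $L_y(f)=\mathbf E[A(f(X))-p_y(X)f(X)]+\text{const}$, where $A$ is convex and $A'=\sigma$ is 1-Lipschitz. The closure of $\mathcal F_k$ is bounded and convex, and $L_y$ is continuous and convex, so a minimizer exists. For every $f$ in this closure, first-order optimality gives

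$$\langle\pi_y^k-p_y,\ f-\bar f_y^k\rangle\ge0. \tag{4}$$

A convex function with a 1-Lipschitz derivative satisfies

$$A(v)\ge A(u)+\sigma(u)(v-u)+\tfrac12(\sigma(v)-\sigma(u))^2.$$

Together with (4), this yields

$$L_y(f)-L_y(\bar f_y^k)\ge\tfrac12\|\sigma\circ f-\pi_y^k\|^2. \tag{5}$$

Take $f=\bar f_y^{k-1}$ and sum over $1\le k\le K$ and over $y$. Since $L_y\ge0$ and $\sum_yL_y(f_0)=\kappa$, we obtain (1).

Next take $f=f_0\pm Bt$ in (4). By convexity of $L_y$,

$$B\,|\langle p_y-\pi_y^k,t\rangle|\le\langle\pi_y^k-p_y,\ f_0-\bar f_y^k\rangle\le L_y(f_0)-L_y(\bar f_y^k)\le L_y(f_0).$$

This is (2). ∎

## C Proof of Theorem 3

Define $g^k$ by (3), with $\pi^j$ in place of $\sigma\circ\hat f^j$, and let $\bar h(x)=\mathrm{top}(g^k(x)+U)$. Parts 1–3 analyze $\bar h$, and Part 4 compares it with $\hat h$. For a classifier $h$, write $e_h(x)=e_{h(x)}$, so that $\mathrm{er}_D[h]=1-\langle p,e_h\rangle$. Put $\Delta^k=\pi^{k+1}-\pi^k$.

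**Part 1: the next depth evaluates the decision.** Fix $k$ and put $\rho=p-\pi^{k+1}$. For every $h\in\mathcal H$,

$$\mathrm{er}_D[\bar h]-\mathrm{er}_D[h]=\langle\pi^{k+1},e_h-e_{\bar h}\rangle+\langle\rho,e_h\rangle-\langle\rho,e_{\bar h}\rangle. \tag{6}$$

Indicators of regions belong to $\mathcal T_{k+1}$, so (2) gives

$$|\langle\rho,e_h\rangle|\le\kappa/B\le1/K. \tag{7}$$

For the last term of (6), first note that $\int|\rho_y|\,d\mu\le1$. For the logistic loss this holds pointwise. For the squared loss, $\|\rho_y\|\le\|p_y\|\le1$ because $0\in\mathcal F_{k+1}$.

Each coordinate of $g^k$ lies in the closure of $\mathcal G_k$. By Lemma 1, for every fixed $x'$ the function $s_y(g^k(\cdot),g^k(x'))$ lies in the closure of $\mathcal T_{k+1}$. Expanding the square and applying (2),

$$\mathbf E_U\big[\langle\rho_y,\mathbf 1(\bar h=y)\rangle^2\big]=\int\rho_y(x')\,\big\langle\rho_y,\ s_y(g^k(\cdot),g^k(x'))\big\rangle\,d\mu(x')\le\frac{L_y(f_0)}B.$$

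By Cauchy–Schwarz,

$$\mathbf E_U|\langle\rho,e_{\bar h}\rangle|\le\sum_y\sqrt{L_y(f_0)/B}\le\sqrt{n\kappa/B}\le1/K. \tag{8}$$

**Part 2: a single fit.** Here $\bar h(x)$ maximizes $K\pi_y^k(x)+U_y$, so $\langle\pi^k,e_h-e_{\bar h}\rangle\le1/K$. Since $\|e_h-e_{\bar h}\|\le\sqrt2$, equations (6) and (7) give

$$\mathrm{er}_D[\bar h]-\mathrm{er}_D[\mathcal H]\le\frac2K+\sqrt2\,\|\Delta^k\|+|\langle\rho,e_{\bar h}\rangle|.$$

The right side is nonnegative. By (1), $\mathbf E_k\|\Delta^k\|\le\sqrt{2\kappa/K}$. Using (8), we get

$$\mathbf E\big(\mathrm{er}_D[\bar h]-\mathrm{er}_D[\mathcal H]\big)_+\le2\sqrt{\kappa/K}+3/K. \tag{9}$$

**Part 3: summed fits.** Let $S^k=\sum_{j=1}^k\pi^j$. Then $S^k=g^k-\pi^k$ and $S^{k+1}=g^k+\Delta^k$. At each $x$, Lemma 1 gives

$$\Lambda(S^{k+1})\le\Lambda(g^k)+s(g^k)\cdot\Delta^k+|\Delta^k|_2^2,\qquad \Lambda(S^k)\ge\Lambda(g^k)-s(g^k)\cdot\pi^k.$$

Subtracting,

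$$\Lambda(S^{k+1})-\Lambda(S^k)\le s(g^k)\cdot\pi^{k+1}+|\Delta^k|_2^2.$$

Sum over $0\le k<K$, and use $\Lambda(S^K)\ge S^K_{h(x)}$ and $\Lambda(0)\le1$. Integrating over $x$ and applying (1) yields

$$\sum_{k=0}^{K-1}\langle\pi^{k+1},\ e_h-s(g^k)\rangle\le1+2\kappa.$$

Since $\mathbf E_Ue_{\bar h}=s(g^k)$, the first term of (6) has expectation at most $(1+2\kappa)/K$. Add (7) and (8), and take the infimum over $h$:

$$\mathbf E\,\mathrm{er}_D[\bar h]-\mathrm{er}_D[\mathcal H]\le(2\kappa+3)/K. \tag{10}$$

**Part 4: estimation.** Let $\mathfrak R(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\frac1m\sum_i\zeta_if(X_i)$, where the $\zeta_i$ are independent uniform signs. This quantity is unchanged by translation, negation and passage to the convex hull. It does not increase under composition with a 1-Lipschitz function, and for indicators of regions it is at most $C\sqrt{V/m}$ [18].

We use two further facts. First, if $\phi:\mathbb R^N\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, the vector-contraction inequality [15] implies

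$$\mathfrak R\big(\phi(\mathcal A_1,\dots,\mathcal A_N)\big)\le\sqrt2\,L\sum_l\mathfrak R(\mathcal A_l).$$

Second, if each class $\mathcal A_l$ contains a function bounded by 1, then

$$\mathfrak R\Big(\{0\}\cup\bigcup_l\mathcal A_l\Big)\le\sum_l\big(\mathfrak R(\mathcal A_l)+m^{-1/2}\big).$$

Indeed, the supremum over the union is at most the sum of the positive parts of the individual suprema. Each positive part exceeds its supremum by at most the absolute Rademacher average of the bounded function.

It follows that $\mathfrak R(\mathcal G_k)\le K(\mathfrak R(\mathcal F_k)+m^{-1/2})$. By Lemma 1, $s_y(g,w)$ is $\sqrt{2n}$-Lipschitz in its $2n$ arguments. Each coordinate of $w$ ranges over constants in $[-1,1]$, a class of complexity at most $m^{-1/2}$. For each $y$, the functions $s_y(g(\cdot),w)$ in $\mathcal T_{k+1}$ therefore have complexity at most $2n^{3/2}(\mathfrak R(\mathcal G_k)+m^{-1/2})$.

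The set $\mathcal T_{k+1}\cup-\mathcal T_{k+1}$ is the union of these $n$ classes, the region indicators, and their negatives. Thus, for an absolute constant $C_1$,

$$\mathfrak R(\mathcal F_{k+1})\le(nK)^{C_1}\Big(\mathfrak R(\mathcal F_k)+\sqrt{V/m}\Big).$$

Since $\mathfrak R(\mathcal F_0)=0$, we obtain $\mathfrak R(\mathcal F_K)\le K(nK)^{C_1K}\sqrt{V/m}$.

Both losses are $(B+1)$-Lipschitz on the range of $\mathcal F_K$. Symmetrization and contraction give, for every $y$ and every $j\le K$,

$$\mathbf E\,L_y(\hat f_y^j)-L_y(\bar f_y^j)\le\eta:=2(B+1)\,\mathfrak R(\mathcal F_K)+1/m.$$

By (5), $\mathbf E\|\sigma\circ\hat f_y^j-\pi_y^j\|\le\sqrt{2\eta}$. Each score in (3) is a sum of at most $K$ fits, and $U$ is independent of the fits. Lemma 1 now gives

$$\mathbf P\big(\hat h(X)\ne\bar h(X)\big)\le nK\sqrt{2\eta}.$$

This is at most $1/K$ when $m\ge V(nK)^{CK}$ and $C$ is large enough. Hence $\mathbf E\,|\mathrm{er}_D[\hat h]-\mathrm{er}_D[\bar h]|\le1/K$. Combining this with (9) and (10) proves both parts. ∎

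## D Proof of Corollary 4

For the first claim, use the largest $K$ with $V(nK)^{CK}\le m$. This $K$ tends to infinity and does not depend on $D$. Theorem 3(a) and Markov's inequality give the claim. For the sample bounds, take $K=\lceil(2\kappa+4)/\epsilon\rceil$ in Theorem 3(b). ∎

## E Proof of Theorem 5

Put $K=\lceil2/\gamma\rceil$, $\tau=\epsilon/(4n^2K)$ and $\alpha=\tau^K/(3K)$. Let $\mathcal I_k$ consist of the intersections of at most $k$ regions, including the empty intersection $\mathcal X$. Hats denote empirical averages.

**The algorithm.** For $0\le k\le K$, call a set $P\in\mathcal I_k$ *$(y,k)$-certified* if

$$\hat{\mathbf E}\big[(\mathbf 1(Y=y)-k\gamma)\,\mathbf 1_{P\cap T}(X)\big]\ge-2k\alpha\quad\text{for every }T\in\mathcal I_{K-k}.$$

For each $k$, learner $y$ builds a list of sets, initially empty, whose union we call $W_y^k$. As long as some $(y,k)$-certified set $P$ has $\hat\mu(P\setminus W_y^k)\ge\tau^k$, it adds such a set to the list. The list ends with at most $\tau^{-k}$ members, and $W_y^0=\mathcal X$. The learner's score at $x$ is $\max\{k:x\in W_y^k\}$.

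Since $K\gamma\ge2$, a $(y,K)$-certified set has empirical mass at most $2K\alpha<\tau^K$. The lists at level $K$ are therefore empty, and all scores are less than $K$.

**Uniform convergence.** Let $\mathcal E$ be the event that the following empirical quantities are all within $\alpha$ of their expectations:

- the averages of $(\mathbf 1(Y=y)-k\gamma)\mathbf 1_P(X)$, for $y\in[n]$, $k\le K$ and $P\in\mathcal I_K$;
- the masses of the sets $P\setminus W$, where $P\in\mathcal I_K$ and $W$ is a union of at most $\tau^{-K}$ members of $\mathcal I_K$.

Each of these set families is obtained by substituting regions, $\mathcal X$ or $\emptyset$ into a fixed Boolean formula with at most $N=K(1+\tau^{-K})$ inputs. By Sauer's lemma, their VC dimensions are $O(VN\log N)$. The VC inequality [18] gives $\mathbf P(\mathcal E)\ge1-\epsilon/2$ at the stated sample size.

**The winner outbids its rivals.** Assume $\mathcal E$, and let $R_y=(h^*)^{-1}(y)$. We claim that if $P$ is $(y',k)$-certified, with $y'\ne y$ and $k<K$, then $P\cap R_y$ is $(y,k+1)$-certified.

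Let $T\in\mathcal I_{K-k-1}$. Then $R_y\cap T\in\mathcal I_{K-k}$, and the gap gives

$$\mathbf E\big[(p_y-(k+1)\gamma)\mathbf 1_{P\cap R_y\cap T}\big]\ge\mathbf E\big[(p_{y'}-k\gamma)\mathbf 1_{P\cap R_y\cap T}\big]\ge-(2k+1)\alpha.$$

Passing to the empirical average costs another $\alpha$, which proves the claim. By the stopping rule and $\mathcal E$,

$$\mu\big((P\cap R_y)\setminus W_y^{k+1}\big)\le\tau^{k+1}+\alpha\le2\tau^{k+1}.$$

Suppose $x\in R_y$ and $\hat h(x)=y'\ne y$. Let $k$ be the score of $y'$ at $x$. Then $x\in(P\cap R_y)\setminus W_y^{k+1}$ for some $P$ in the list for $(y',k)$. Summing over $y$, $y'$, $k$ and the at most $\tau^{-k}$ sets in each list,

$$\mu(\hat h\ne h^*)\le2n^2K\tau=\epsilon/2.$$

Adding the probability that $\mathcal E$ fails completes the proof. ∎

## F Proof of Theorem 6

**The class.** Put

$$K=\Big\lfloor\frac1{100\gamma}\Big\rfloor,\qquad r=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad q=\Big\lceil\frac{4\gamma^2}\epsilon\Big\rceil,\qquad V_0=\lceil V/2\rceil.$$

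Let $\mu$ be uniform on $\mathcal X=[V_0]\times([r]\times[q])^K$. Write $x=(x_0,x_1,\dots,x_K)$ with $x_i=(a_i,b_i)$ for $i\ge1$, and set $a_0=1$. The class $\mathcal H$ consists of:

1. all maps into $\{1,r+1\}$ that depend only on $x_0$;
2. the maps $x\mapsto a_i$ and $x\mapsto r+a_i$, for $i\in[K]$;
3. the maps equal to $r+a_i$ on $R$ and to $a_{i-1}$ off $R$, where $i\in[K]$ and $R$ is a set $\{b_i=b\}$ or its complement.

The first type contributes at most $2^{V_0}$ regions. Regions of the other types have $O(KN^2)$ traces on any $N$ points. A shattered set of size $N$ thus satisfies $2^N\le2^{V_0}+O(KN^2)$. The dimension is at most $V_0+O(\log(1/\gamma))\le V$.

**The distributions.** For $0\le i,j\le K$ and $u,v:\mathcal X\to[0.36,0.5]$, let $D(i,u;j,v)$ give $x$ the label $a_i$ with probability $u(x)$, the label $r+a_j$ with probability $v(x)$, and the label $n$ otherwise.

Call this distribution *admissible* if $|u-v|\ge\gamma$ everywhere and its Bayes classifier $h^*$ belongs to $\mathcal H$. Label $n$ has probability at most $0.28$, so an admissible distribution has gap $\gamma$. An algorithm as in the theorem must then satisfy

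$$\mathbf P\big(\hat h(X)\ne h^*(X)\big)\le\epsilon/\gamma. \tag{11}$$

Generate each training label by first tossing a fair coin. On heads, output $a_i$ with probability $2u(x)$, and $n$ otherwise. On tails, output $r+a_j$ with probability $2v(x)$, and $n$ otherwise. Let $Z$ comprise the seed, the training instances, these coins and the test point $X$. The law of $Z$ is the same for all our distributions.

Let $F$ and $G$ be the scores at $X$ of the labels $a_i(X)$ and $r+a_j(X)$. Definition 1 has three consequences, conditionally on $Z$:

- The scores $F$ and $G$ are independent.
- The law of $F$ depends only on $i$ and on the restriction of $u$ to $\{a_i=a_i(X)\}$.
- The law of $G$ depends only on $(j,v)$.

Given $Z$, let $\Theta$ be an independent draw from the law of $G$ for $j=0$ and $v\equiv0.43$. Define

$$\phi_i(u,x)=\mathbf P(F\ge\Theta\mid X=x),\qquad\phi'_j(v,x)=\mathbf P(G\ge\Theta\mid X=x).$$

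If $u(x)>v(x)$, then $\hat h(x)=h^*(x)$ forces $F\ge G$. Hence

$$\phi_j'(v,x)-\phi_i(u,x)\le\mathbf P\big(\hat h(x)\ne h^*(x)\big). \tag{12}$$

If $v(x)>u(x)$, the same bound holds with the left side negated.

Let $\xi_i$ be a uniformly random $\{\pm1\}$-valued function of $(x_0,\dots,x_i)$. For $t\in[0.41,0.45]$, put

$$\Phi_i^\pm(t)=\mathbf E\big[\phi_i(t+0.03\,\xi_i,\ X)\ \big|\ \xi_i(X)=\pm1\big].$$

We will show that the scores reveal $\xi_i(X)$ for $i=0$, and then for each later $i$.

**Part 1: the first level.** Every realization of $D(0,\,t+0.03\xi_0;\,0,\,0.43)$ is admissible. Under it, $(F,G)$ and $(F,\Theta)$ have the same law given $Z$. Agreement with $h^*$ forces $F\ge G$ when $\xi_0(X)=1$. By the tie rule, it forces $F<G$ when $\xi_0(X)=-1$. So (11) gives

$$\Phi_0^+(t)\ge1-2\epsilon/\gamma,\qquad\Phi_0^-(t)\le2\epsilon/\gamma. \tag{13}$$

**Part 2: passing to the next level.** We claim that whenever $t$ and $t+2\gamma$ lie in $[0.41,0.45]$,

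$$\Phi_i^+(t+2\gamma)\ge\Phi_{i-1}^+(t)-\frac{4q\epsilon}\gamma,\qquad\Phi_i^-(t)\le\Phi_{i-1}^-(t+2\gamma)+\frac{4q\epsilon}\gamma. \tag{14}$$

Fix $b\in[q]$ and let $R=\{b_i=b\}$. Let $\xi'$ equal $\xi_{i-1}$ on $R$, and an independent copy of $\xi_i$ off $R$. On any one set of the form $\{a_i=a\}$, the function $\xi'$ has the same law as $\xi_i$. Since $\phi_i(\cdot,x)$ depends only on the set of this form that contains $x$, we may use $\xi'$ in place of $\xi_i$ when computing the contribution of any $x$ to $\Phi_i^\pm$.

For the first inequality, take

$$u=t+0.03\,\xi_{i-1},\qquad u'=t+2\gamma+0.03\,\xi',\qquad v=\begin{cases}u+\gamma&\text{on }R,\\0.36&\text{off }R.\end{cases}$$

Both $u$ and $u'$ take values in $[0.38,0.48]$. In $D(i-1,u;i,v)$, the Bayes label is $r+a_i$ on $R$ and $a_{i-1}$ elsewhere. In $D(i,u';i,v)$, it is $a_i$ everywhere. Both distributions are admissible, and both involve the same function $\phi'_i(v,\cdot)$. On $R$ we have $u<v<u'$. Applying (11) and (12) to each distribution gives

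$$\mathbf E\Big[\mathbf 1_R(X)\,\big(\phi_{i-1}(u,X)-\phi_i(u',X)\big)_+\Big]\le2\epsilon/\gamma.$$

Restrict this expectation to the event $\xi_{i-1}(X)=1$, which on $R$ is the event $\xi'(X)=1$. Summing over $b$ and dividing by the probability $\frac12$ of this event proves the first inequality.

For the second inequality, take

$$u=t+2\gamma+0.03\,\xi_{i-1},\qquad u'=t+0.03\,\xi',\qquad v=\begin{cases}u-\gamma&\text{on }R,\\0.5&\text{off }R.\end{cases}$$

In $D(i-1,u;i,v)$, the Bayes label is now $a_{i-1}$ on $R$ and $r+a_i$ elsewhere. In $D(i,u';i,v)$, it is $r+a_i$ everywhere. Both are admissible, and $u'<v<u$ on $R$. The same argument, with the difference reversed and restricted to $\xi_{i-1}(X)=-1$, completes the proof of (14).

**Part 3: the last level.** We have $2K\gamma\le0.02$, so we can apply (14) $K$ times, starting from $0.43\mp2K\gamma$ and ending at $0.43$. Since $q\le5\gamma^2/\epsilon$, the total error from (13) and (14) in each chain is at most

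$$(2+4qK)\,\epsilon/\gamma\le6qK\epsilon/\gamma\le0.3.$$

Hence $\Phi_K^+(0.43)-\Phi_K^-(0.43)\ge0.4$.

On the other hand, $\xi_K$ assigns independent signs to all points of $\mathcal X$. Unless $X$ is one of the training instances, the pair $(F,\Theta)$ is independent of $\xi_K(X)$ given $Z$. The difference is therefore at most $m/|\mathcal X|$. Finally, $r\ge n/4$ and $q\ge4\gamma^2/\epsilon$, so

$$m\ge0.4\,V_0\,(rq)^K\ge\frac V5\Big(\frac{n\gamma^2}\epsilon\Big)^K.\qquad∎$$

## G Proof of Corollary 7

For $\epsilon\le\gamma^3$, we have $n/(\gamma\epsilon)\le(n/\epsilon)^2$ and $n\gamma^2/\epsilon\ge(n/\epsilon)^{1/3}$. The upper bound follows from Theorem 5. The lower bound follows from Theorem 6, because $\lfloor1/(100\gamma)\rfloor\ge\max\{1,1/(200\gamma)\}$ and $(n/\epsilon)^{1/6}\ge5$. ∎
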